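# Approximate Graph Propagation with Signed Weights: The Optimal Cost of Every Polynomial Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Graph Propagation (AGP) evaluates a weighted sum of powers of a graph matrix on a signal, and its analysis needs nonnegative weights. Spectral Graph Neural Networks, band-pass filters and quantum walks use weights of both signs. For these, random-walk estimators pay the square of the $\ell_1$ norm of the weights, which can be exponential in the number of hops.

In this paper, we determine the optimal cost of each individual filter $g$ of the symmetrically normalized adjacency matrix. Let $\Lambda_\delta(g)$ be the smallest maximum modulus, on the lens $\{z:|z\pm i|<\sqrt2\}$, of a holomorphic function that is within $\delta$ of $g$ on $(-1,1)$. We give one randomized algorithm that estimates the whole propagation vector to entrywise error $O(\delta)$ at cost $\tilde O(1+\Lambda_\delta(g)^2/\delta^2)$ on every undirected graph. For bounded filters, this cost is at most linear in the $\ell_1$ norm of the weights. We prove a matching lower bound for every polynomial $g$ against all adaptive randomized algorithms, up to logarithmic factors and polynomial factors in the degree. As consequences, we obtain the exact accuracy exponent of every smooth filter, and we show that the degree-$L$ Chebyshev filter costs $e^{(\pi/4+o(1))L}$ at sufficiently small inverse-polynomial error.

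## 1 Introduction

Wang et al. [1] observed that many proximity measures and Graph Neural Network (GNN) layers have the form $\sum_i w_i(\mathbf D^{-a}\mathbf A\mathbf D^{-b})^i\boldsymbol x$. Here $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices of an undirected graph. They asked for a single algorithm that evaluates all such expressions at nearly optimal cost. Their algorithm, AGP, treats the weights $w_i$ as a probability distribution, and they justify its cost by counting the entries that an output may contain.

Spectral GNNs such as ChebNet [12], GPR-GNN [7] and BernNet [14] allow weights of both signs. The terms of the sum can then be huge while the sum is small, and the size of the output says little about the cost.

**Signed graph propagation.** We use $a=b=\frac12$, as all the GNN models in [1] do. For a real polynomial $g(z)=\sum_{i=0}^L w_iz^i$ with $L\ge1$, called the *filter*, let

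$$\boldsymbol\pi=g(\mathbf M)\,\boldsymbol x,\qquad \mathbf M=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \|\boldsymbol x\|_2=1. \tag{1}$$

The spectrum of $\mathbf M$ lies in $[-1,1]$, so (1) also makes sense for continuous $g$. We write $\|g\|=\max_{[-1,1]}|g|$ and $|g|_1=\sum_i|w_i|$.

**Approximate propagation.** At unit cost, an algorithm may read a degree, read one entry of an adjacency list, draw a uniform node, read $\boldsymbol x(v)$, or draw $v$ with probability $\boldsymbol x(v)^2$. As in [1], adjacency lists may be sorted by degree. The output is a sparse vector, and each listed entry costs one unit.

**Definition 1.1.** $\mathrm{Cost}(g,\delta)$ is the least worst-case expected cost of an algorithm that, on every graph and signal, returns $\hat{\boldsymbol\pi}$ with $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_\infty\le\delta$ with probability at least $0.99$.

Additive error $\delta/10$ implies the guarantee of [1], which is relative error $1/10$ on entries above $\delta$ in absolute value. Our lower bound holds for both guarantees.

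**Motivations.** Sampling walks and attaching signs costs $\tilde O(|g|_1^2/\delta^2)$ (Section 3). One may first replace $g$ by a nearby polynomial with smaller weights. This gives the bound $W_\delta(g)^2/\delta^2$ on the number of walks, where

$$W_\delta(g)=\inf\{|p|_1:\ p\text{ a polynomial},\ \|g-p\|\le\delta\}.$$

The square is the usual price of cancellation in Monte Carlo methods, known as the sign problem. This leads to the following question.

> *For a given filter, how much must any algorithm pay for cancellation, and which algorithm pays no more?*

**Contributions.** The answer is governed by the lens

$$\Omega=\{z\in\mathbb C:\ |z-i|<\sqrt2,\ |z+i|<\sqrt2\},$$

which has right-angled corners at $\pm1$ and lies inside the unit disc.

**Definition 1.2 (lens norm).**

$$\Lambda_\delta(g)=\inf\Big\{\sup_\Omega|h|:\ h\text{ holomorphic on }\Omega,\ \ |h-g|\le\delta\text{ on }(-1,1)\Big\}.$$

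Let $\ell=L+\log_2(2+\|g\|/\delta)$, and let $\tilde O$ and $\tilde\Omega$ hide factors $\ell^{O(1)}$. For every polynomial $g$ and every $\delta>0$, Theorems 4.4 and 5.4 give

$$\mathrm{Cost}(g,5\delta)=\tilde O\!\left(1+\frac{\Lambda_\delta(g)^2}{\delta^2}\right),\qquad \mathrm{Cost}\!\left(g,\frac{\delta}{5000L^2}\right)=\tilde\Omega\!\left(\frac{\Lambda_\delta(g)^2}{\delta^2}\right).$$

In the regime $L=O(\log\frac1\delta)$ of [1], the two statements differ only by polylogarithmic factors in cost and accuracy. The three-lines theorem (Appendix A.1) gives

$$\Lambda_\delta(g)^2\le(\|g\|+\delta)\,W_\delta(g). \tag{2}$$

Thus the square in the sign problem can always be removed for bounded filters. Table 1 lists some consequences.

**Table 1: Costs of typical filters, up to lower-order factors (Section 6).**

| Filter | $W_\delta^2/\delta^2$ is at least | Optimal cost |
|---|---|---|
| Band-pass $1/(1+z^2/\gamma^2)$, $\gamma=\sqrt2-1$ | $\delta^{-4}$ | $\delta^{-2}$ |
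| Smooth filter with angle $\varphi$ | $\delta^{-\pi/\varphi}$ | $\delta^{-\max\{2,\ \pi/(2\varphi)\}}$ |
| Chebyshev $T_L$, $\delta=L^{-3}$ | $e^{\pi L/2}\approx4.81^L$ | $e^{\pi L/4}\approx2.19^L$ |

## 2 Preliminary and Related Work

Graphs have no isolated nodes. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

**Table 2: Table of notations.**

| Notation | Description |
|---|---|
| $n,\ m,\ d_v$ | numbers of nodes and edges, and the degree of $v$ |
| $\mathbf P=\mathbf D^{-1}\mathbf A$ | transition matrix of the simple random walk |
| $\zeta(z)=\ln\frac{1+z}{1-z}$ | conformal map from the unit disc to the strip $\lvert\operatorname{Im}\zeta\rvert<\pi/2$ |
| $\Omega_\varphi$ | the lens $\lvert\operatorname{Im}\zeta(z)\rvert<\varphi$, so that $\Omega=\Omega_{\pi/4}$ |
| $r$ | $L^2/(L^2+1)$ |
| $\lVert\nu\rVert,\ m_i(\nu)$ | total variation and $i$-th moment of a signed measure |

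**Nonnegative propagation.** AGP has been refined and made dynamic by Zhao et al. [24]. Tight query bounds are known for several PageRank problems [5, 11]. Yang et al. [23] determine the cost of nonnegative random-walk diffusions in every $\ell_p$ norm. These results do not address cancellation between the weights.

**Functions of matrices.** Signed walk estimators are standard in classical simulations of quantum algorithms [9, 13, 18, 20]. Their bounds are quadratic in a coefficient norm or a similar quantity. Montanaro and Shao [18] prove, for every function, a lower bound exponential in its approximate degree. That bound concerns general sparse Hermitian matrices. It cannot hold for $\mathbf M$, where $z^L$ is easy.

On graphs, exponential lower bounds are known for particular tasks, such as traversing glued trees [8] and estimating the spectral density [15, 17, 19]. See [10] for the corresponding upper bound. These works do not determine the cost of a prescribed filter.

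**Borrowed ideas.** Sampling by squared entries, dividing by the sampled entry, and rejection sampling of linear combinations are familiar from [20, 22]. Sampling with noisy unbiased weights is the idea of pseudo-marginal methods [3]. Meeting in the middle is familiar from bidirectional estimators [4]. Moment duality is used for lower bounds in [15, 18], and we use Krivine's inversion of the arcsine law [16].

The ingredients we add are a doubling sampler, a factorization governed by the lens, and a Gaussian instance whose hardness matches them.

## 3 Basic Propagation

Fix a parameter $k$ and a complex polynomial $p=\sum_i p_iz^i$ with $|p|_1\le\sqrt k$. The procedure $\mathrm{Walk}(p,s)$ chooses a length $i$ with probability $|p_i|/\sqrt k$. It runs an $i$-step random walk from $s$, and returns the endpoint and the phase $p_i/|p_i|$. With the remaining probability, it returns *void*. We repeatedly use

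$$\mathbf M^i(s,t)=\sqrt{d_s/d_t}\;\mathbf P^i(s,t),\qquad d_s\mathbf P^i(s,t)=d_t\mathbf P^i(t,s). \tag{3}$$

**The signed walk estimator.** Take $k=|g|_1^2$. Draw $s$ with probability $\boldsymbol x(s)^2$, let $(t,\omega)=\mathrm{Walk}(g,s)$, and place the value $\sqrt k\,\omega\sqrt{d_s/d_t}/\boldsymbol x(s)$ on $t$.

By (3), the resulting vector has mean $\boldsymbol\pi$, and each entry has second moment at most $k$. Hence $\tilde O(1+|g|_1^2/\delta^2)$ walks suffice. For the Chebyshev polynomial $T_L$, the factor $|g|_1^2$ grows like $5.83^L$.

## 4 Two-Stage Propagation

Suppose first that the filter is a product $uv$, where

$$\|u\|,\|v\|\le1,\qquad |u|_1,|v|_1\le\sqrt k,\qquad k\text{ a power of two}. \tag{4}$$

The variance bound of Section 3 is then $k^2$. We aim for $k$.

**A failed attempt: resampling in the middle.** The intermediate vector $\boldsymbol\psi=u(\mathbf M)\boldsymbol x$ has norm at most one. If we could sample $y$ in proportion to $|\boldsymbol\psi(y)|^2$, the second stage could start afresh.

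We can estimate one entry of $\boldsymbol\psi$ by walking backwards. Let $\mathrm{Probe}(y)$ run $(s,\omega)=\mathrm{Walk}(u,y)$ and return $\sqrt k\,\omega\sqrt{d_y/d_s}\,\boldsymbol x(s)$, or $0$ if the walk is void. Its mean is $\boldsymbol\psi(y)$. However, plain rejection sampling needs about $k$ proposals for each accepted node, and about $k$ probes to judge each proposal. The cost is again $k^2$.

**Doubling.** We instead test a proposal each time its number of probes doubles. The test compares the old average with an independent new one, and tends to discard the proposal when the two cancel. Most proposals are discarded early, and the survivors have an exactly known law.

> **Algorithm 1: Two-Stage Propagation (one sample)**
>
> **Input:** the graph, the signal $\boldsymbol x$, and $u,v,k$ satisfying (4).
> **Output:** a sparse vector $\boldsymbol X$.
>
> 1. Draw $s$ with probability $\boldsymbol x(s)^2$, and let $(y,\omega)=\mathrm{Walk}(u,s)$. If the walk is void, return $\mathbf 0$.
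> 2. Set $Z\leftarrow\sqrt k\,\omega\sqrt{d_y/d_s}\,\boldsymbol x(s)$.
> 3. For $j=1,2,4,\dots,k/2$:
>    - Let $Z'$ be the average of $j$ fresh calls to $\mathrm{Probe}(y)$.
>    - With probability $\dfrac{|Z+Z'|^2}{2(|Z|^2+|Z'|^2)}$, set $Z\leftarrow(Z+Z')/2$. Otherwise return $\mathbf 0$.
> 4. Set the residue $\rho\leftarrow k/Z^*$, where $Z^*$ is the complex conjugate, and set $\boldsymbol X\leftarrow\mathbf 0$.
> 5. Repeat $k$ times: let $(t,\omega)=\mathrm{Walk}(v,y)$ and, unless it is void, add $\rho\,\omega\sqrt{d_y/(k\,d_t)}$ to $\boldsymbol X(t)$.
> 6. Return $\boldsymbol X$.

**Analysis.** All proofs are in Appendix A. We say that the algorithm reaches level $1$ after line 2, and reaches level $2j$ after passing the test with parameter $j$. Let $\bar\xi_j(y)$ be the average of $j$ independent calls to $\mathrm{Probe}(y)$.

**Lemma 4.1.** *For every level $j$, node $y$ and value $z$,*

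$$\Pr[\text{level } j \text{ is reached at } y \text{ with } Z=z]=\frac{|z|^2}{k}\,\Pr[\bar\xi_j(y)=z].$$

So a survivor is a squared-entry sample from a noisy copy of $\boldsymbol\psi$. Level $j$ is reached with probability at most $2/j$, and each level therefore uses $O(1)$ walks in expectation.

**Lemma 4.2.** *Algorithm 1 makes at most $3+2\log_2k$ calls to $\mathrm{Walk}$ in expectation. It satisfies $\mathrm E[\boldsymbol X]=v(\mathbf M)u(\mathbf M)\boldsymbol x$, and $\mathrm E|\boldsymbol X(t)|^2\le2k$ for every $t$.*

It remains to write an arbitrary filter as a short sum of such products. We use the functions $e^{i\tau\zeta(z)}$. They have modulus one on the interval and maximum modulus $e^{\pi|\tau|/2}$ on the disc. Each is the square of a function whose maximum modulus on the disc is $e^{\pi|\tau|/4}$. This halving is the origin of the lens.

**Lemma 4.3.** *Let $B=\Lambda_\delta(g)+\delta$. There are $O(\ell)$ tuples $(c_j,u_j,v_j,k_j)$, with $c_j>0$ and $(u_j,v_j,k_j)$ satisfying (4), such that*

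$$\Big\|g-\sum_jc_ju_jv_j\Big\|\le4\delta,\qquad c_j^2k_j=O(L^8B^2).$$

*The polynomials have degree $O(L^2\ell)$, and $\log k_j=O(\ell)$.*

The tuples depend only on $g$ and $\delta$, and we regard them as part of the algorithm's description. The full algorithm runs Algorithm 1 on every tuple, adds the results with weights $c_j$, and takes an entrywise median of means.

**Theorem 4.4.** *On every undirected graph, this algorithm returns $\hat{\boldsymbol\pi}$ with $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_\infty\le5\delta$ with probability at least $0.99$. Its expected number of queries and arithmetic operations is $\tilde O(1+\Lambda_\delta(g)^2/\delta^2)$.*

**Propagation with other matrices.** The proofs use only (3), the symmetry of $\mathbf M$, $\|\mathbf M\|_2\le1$, and that the row sums of $\mathbf P$ are at most one. A walk that is killed counts as void. The algorithm therefore extends to Katz propagation by a Doob transform.

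Given $\lambda\ge1.01\lambda_1(\mathbf A)$, let $\boldsymbol h=\sum_{i<C\log n}(\mathbf A/\lambda)^i\mathbf 1$. Then $\mathbf A\boldsymbol h\le\lambda\boldsymbol h$. Put $\mathbf P(s,t)=\mathbf A(s,t)\boldsymbol h(t)/(\lambda\boldsymbol h(s))$, and use $\boldsymbol h(s)^2$ in place of $d_s$. After $O(m\log n)$ preprocessing, Theorem 4.4 applies to $g(\mathbf A/\lambda)\boldsymbol x$.

## 5 Lower Bound

**A dual measure.** A large lens norm is certified by a signed measure that correlates with the filter but has small moments.

**Lemma 5.1.** *Let $q$ be a real polynomial of degree at most $L$ with $B=\Lambda_\delta(q)>3\delta$. There are $0<\mu\le\sigma\le1$ and a signed measure $\nu$ on $[-r,r]$ such that*

$$\|\nu\|\le\frac\sigma4,\qquad \sup_i|m_i(\nu)|\le\mu,\qquad \int q\,d\nu\ge\frac\delta{12},\qquad \frac{\delta^2}{B^2}\le\sigma\mu\le C\,\frac{\delta^2}{B^2}\log^2\frac B\delta .$$

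**Hiding the measure in a Markov chain.** A *labeled chain* is a finite symmetric stochastic matrix $\mathbf T$ with rational entries, together with two labels $\chi_1,\chi_2\in\{\pm1\}$ on each state. Each label is $+1$ on exactly half of the states. For the chain started from the uniform distribution, let

$$\mathrm{cor}_i=\mathrm E[\chi_1(X_0)\chi_2(X_i)].$$

An *explorer* grows a forest adaptively. A move creates either a root, whose state is stationary, or a child of an existing node, whose state is one independent step from its parent's state. The explorer sees only the labels.

**Lemma 5.2.** *Let $\nu,\sigma,\mu$ be as in Lemma 5.1, let $0<\varepsilon\le0.01$, and put $K=\lceil CL^2\log\frac{2L}{\sigma\mu}\rceil$. There is a labeled chain with the following properties.*

1. *$|\mathrm{cor}_i-m_i(\nu)/\pi|\le2\varepsilon$ for $0\le i\le L$.*
2. *For every explorer with at most $1/(CK^4\sigma\mu)$ moves, replacing $\chi_1$ by $-\chi_1$ changes the law of the transcript by at most $0.12$ in total variation.*
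3. *The number of states and a common denominator of $\mathbf T$ are at most $\exp((K+\log\frac1\varepsilon)^{O(1)})$.*

To see why the product $\sigma\mu$ appears, consider the information gained by examining the neighborhood of one node $j$ times. Up to powers of $K$, it is $\min\{\sigma^2,j^2\mu^2\}$, which is at most $j\sigma\mu$.

**The hard graph.** Let $N$ be a common denominator of $\mathbf T$, and let $\theta=j/(4L^2)$ for an integer $0<j<4L^2$. Put $N_1=2(4L^2-j)N$. We build a simple unweighted graph $G_+$.

- Replace each state by a class of $2N_1$ *bulk nodes*. Using regular graphs within and between the classes, give each node of class $c$ exactly $N_1\mathbf T(c,c')$ neighbors in class $c'$.
- Add four *hubs* $s_+,s_-,t_+,t_-$.
- Join each bulk node to $s_{\chi_1}$ by $jN$ paths of length two, and to $t_{\chi_2}$ by $jN$ such paths. The middle nodes are distinct and are called *connectors*.

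A walk at a bulk node moves to a connector with probability $\theta$. The four hubs have equal degrees. The signal is $\boldsymbol x=(\boldsymbol e_{s_+}-\boldsymbol e_{s_-})/\sqrt2$.

The graph $G_-$ is built with $-\chi_1$ in place of $\chi_1$. This exchanges $s_+$ and $s_-$, so it negates $\boldsymbol\pi(t_+)$.

**Lemma 5.3.** *Let $q=\sum_iq_iz^i$ be the quotient of $g$ on division by $(z^2-\frac12)^2$. For some choice of $\theta$,*

$$|\boldsymbol\pi(t_+)|\ge\frac{1}{46L^2}\Big|\sum_iq_i\,\mathrm{cor}_i\Big|.$$

**Theorem 5.4.** *Suppose that an algorithm reports the sign of each entry with $|\boldsymbol\pi(v)|>\delta/(5000L^2)$ correctly with probability at least $0.99$. Then its expected cost is $\tilde\Omega(\Lambda_\delta(g)^2/\delta^2)$ on some simple unweighted graph with $\log n=\ell^{O(1)}$.*

The bound on $n$ means that allowing factors $\mathrm{polylog}(n)$ in the running time does not help.

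## 6 Applications

### 6.1 Smooth filters

Define the *angle* $\varphi(g)$ as the supremum of the $\varphi\in(0,\pi/2]$ for which $g$ extends from $(-1,1)$ to a bounded holomorphic function on $\Omega_\varphi$. Set $\varphi(g)=0$ if there is no such $\varphi$.

**Corollary 6.1.** *For every nonzero real $g\in C^\infty[-1,1]$,*

$$\limsup_{\delta\to0}\frac{\log\mathrm{Cost}(g,\delta)}{\log(1/\delta)}=\max\Big\{2,\ \frac{\pi}{2\varphi(g)}\Big\}.$$

A smooth filter therefore has cost polynomial in $1/\delta$ exactly when it is bounded and holomorphic on some lens. In particular, a nonzero smooth filter that vanishes on an interval has superpolynomial cost.

The band-pass filter $1/(1+z^2/\gamma^2)$ with $0<\gamma<1$ has angle $2\arctan\gamma$. Its Taylor series diverges on part of $[-1,1]$. Nevertheless, its exponent is $2$ precisely when $\gamma\ge\sqrt2-1$.

### 6.2 Chebyshev filters and quantum walks

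The polynomials $T_L$ form the basis used by ChebNet. The entries of $T_L(\mathbf M)$ are also amplitudes of Szegedy's quantum walk [21].

**Corollary 6.2.** *If $e^{-o(L)}\le\delta\le1/(20000L^2)$, then $\mathrm{Cost}(T_L,\delta)=e^{(\pi/4+o(1))L}$.*

## 7 Conclusion

The graph-independent cost of a polynomial filter is its squared lens norm divided by $\delta^2$, and a two-stage sampler attains it. Three limitations remain. The accuracies in the two bounds differ by $O(L^2)$, so the bounds do not settle nonsmooth filters such as $|z|$. The hard graphs can be superpolynomially larger than the query bound, and on small graphs the $O(mL)$ power method may be faster. Finally, we have not determined the optimal cost for asymmetric normalizations.

## A Proofs

### A.1 Classical tools

We use the following standard facts [2, 6].

- **Markov and Bernstein.** A polynomial $p$ of degree at most $L$ satisfies $\|p'\|\le L^2\|p\|$ and $|\frac d{dt}p(\cos t)|\le L\|p\|$. Also $|p|\le(1+\sqrt2)^L\|p\|$ on the unit circle, so $|p|_1\le4^L\|p\|$ by Parseval's identity.
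- **Three lines.** Suppose $F$ is holomorphic with $|F|\le A_1$ on $|\operatorname{Im}\zeta|<\varphi_1$, and $|F|\le A_0\le A_1$ on $\mathbb R$. Then $|F|\le A_0^{1-\varphi/\varphi_1}A_1^{\varphi/\varphi_1}$ on $|\operatorname{Im}\zeta|<\varphi\le\varphi_1$.
- **Achieser's theorem.** Suppose $F$ is holomorphic with $|F|\le A$ on $|\operatorname{Im}\zeta|<\varphi$, and is real on $\mathbb R$. For every $\tau>0$ there is an entire function $F_\tau$ of exponential type at most $\tau$ with $\sup_{\mathbb R}|F-F_\tau|\le3Ae^{-\varphi\tau}$.
- **Growth.** An entire function $F$ of exponential type at most $\tau$ satisfies $|F(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}\sup_{\mathbb R}|F|$.

Applying the three-lines theorem to $p(\tanh(\zeta/2))$ gives

$$\sup_\Omega|p|\le\sqrt{\|p\|\,|p|_1}, \tag{5}$$

and (2) follows. The next lemma lets us stay away from the corners $\pm1$.

**Lemma A.1.** *There is a finitely supported signed measure $\kappa$ on $[-r,r]$ with $\|\kappa\|\le3$ and $m_i(\kappa)=1$ for $0\le i\le L$.*

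*Proof.* Take the nodes $r\cos(j\pi/L)$ for $0\le j\le L$. Give each node the value at $1$ of its Lagrange basis polynomial. Interpolation gives the moments. The weights alternate in sign, as do the values of $T_L(z/r)$ at the nodes. Hence $\|\kappa\|=T_L(1+L^{-2})\le\cosh\sqrt2<3$. ∎

### A.2 Proof of Lemma 4.1

By (3), line 1 chooses source $s$, length $i$ and endpoint $y$ with probability

$$\boldsymbol x(s)^2\frac{|u_i|}{\sqrt k}\mathbf P^i(s,y)=\left(\frac{|u_i|}{\sqrt k}\mathbf P^i(y,s)\right)\cdot\frac{d_y}{d_s}\boldsymbol x(s)^2.$$

The first factor on the right is the probability that $\mathrm{Probe}(y)$ chooses $(i,s)$. In that case, the probe returns the value $Z$ of line 2. The second factor is $|Z|^2/k$. This proves the claim at level $1$.

Assume the claim at level $j$, and let $Z,Z'$ be independent copies of $\bar\xi_j(y)$. The probability of reaching level $2j$ at $y$ with a value $z\ne0$ is

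$$\frac1k\,\mathrm E\left[\frac{|Z|^2}{|Z|^2+|Z'|^2}\cdot\frac{|Z+Z'|^2}{2}\cdot\mathbf 1\Big\{\frac{Z+Z'}2=z\Big\}\right].$$

By symmetry between $Z$ and $Z'$, the first fraction may be replaced by $\frac12$. The result is $\frac{|z|^2}k\Pr[\bar\xi_{2j}(y)=z]$. The value $z=0$ is never accepted. ∎

### A.3 Proof of Lemma 4.2

Summing Lemma 4.1 at level $1$ gives $\sum_y\mathrm E|\bar\xi_1(y)|^2\le k$. So a level $j\le k$ is reached with probability

$$\frac1k\sum_y\mathrm E|\bar\xi_j(y)|^2\le\frac1k\Big(\|\boldsymbol\psi\|_2^2+\frac kj\Big)\le\frac2j.$$

On reaching level $j$, the algorithm makes $j$ calls to $\mathrm{Walk}$, either in line 3 or in line 5. This gives the bound on the number of calls.

Let $I_y$ indicate that line 4 is reached at $y$. Lemma 4.1 gives

$$\mathrm E[\rho I_y]=\sum_{z\ne0}\frac k{z^*}\frac{|z|^2}k\Pr[\bar\xi_k(y)=z]=\boldsymbol\psi(y),\qquad \mathrm E[|\rho|^2I_y]\le k.$$

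Given $y$ and $\rho$, the entry $\boldsymbol X(t)$ is a sum of $k$ independent terms. By (3), its mean is $\rho\,v(\mathbf M)(t,y)$, which proves unbiasedness. Its variance is at most

$$|\rho|^2\sum_i\frac{|v_i|}{\sqrt k}\,\mathbf P^i(y,t)\frac{d_y}{d_t}=|\rho|^2\sum_i\frac{|v_i|}{\sqrt k}\,\mathbf P^i(t,y).$$

Therefore

$$\mathrm E|\boldsymbol X(t)|^2\le k\sum_y\Big(|v(\mathbf M)(t,y)|^2+\sum_i\frac{|v_i|}{\sqrt k}\mathbf P^i(t,y)\Big)\le k(\|v\|^2+1)\le2k.\qquad∎$$

### A.4 Proof of Lemma 4.3

Choose $h_0$ holomorphic on $\Omega$ with $|h_0|\le B$, and with $|h_0-g|\le\delta$ on $(-1,1)$. Put $h(z)=\int h_0(\lambda z)\,d\kappa(\lambda)$. The lens is convex and symmetric about $0$, so $h$ is holomorphic on $\Omega/r$, with $|h|\le3B$. Since $\int g(\lambda z)\,d\kappa(\lambda)=g(z)$, we have $\|h-g\|\le3\delta$.

Let $R=1+\frac1{2L^2}$ and $R'=1+\frac1{4L^2}$. For $|z|<R$, define

$$V(z)=\exp\Big(\frac{2i\ln2}{\pi}\,\zeta(z/R)\Big),\qquad U=V^2.$$

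Then $\frac12\le|V|\le2$, and $|V|=1$ on $[-1,1]$. We have $|U|=2$ on the lower boundary arc of $R\Omega$ and $|U|=\frac12$ on the upper arc.

For $|z|\le R'$ and $|\xi|<R$,

$$|U^{\pm1}(\xi)-U^{\pm1}(z)|\le32L^2|\xi-z|. \tag{6}$$

Indeed, the left side is at most $8$, which suffices if $|\xi-z|\ge R-R'$. Otherwise, apply the Schwarz lemma on the disc of radius $R-R'$ about $z$.

For $z\in[-1,1]$ and $\xi$ on the lower arc, a geometric series gives

$$\frac1{\xi-z}=\sum_{j\ge0}U(z)^j\,U(\xi)^{-j-1}\,\frac{U(\xi)-U(z)}{\xi-z}.$$

The same identity holds on the upper arc with $U^{-1}$ in place of $U$. The closure of $R\Omega$ lies in $\Omega/r$, so we may insert both identities in Cauchy's formula for $h$ on $\partial(R\Omega)$. We obtain

$$h(z)=\sum_{\pm}\sum_{j\ge0}V(z)^{\pm2j}f_{\pm,j}(z)\qquad(z\in[-1,1]),$$

where, integrating over the corresponding arc,

$$f_{\pm,j}(z)=\frac1{2\pi i}\int h(\xi)\,U(\xi)^{\mp(j+1)}\,\frac{U^{\pm1}(\xi)-U^{\pm1}(z)}{\xi-z}\,d\xi.$$

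These functions are holomorphic on $|z|<R$. By (6), they are bounded on $|z|\le R'$ by $\gamma_j=CL^2B2^{-j}$.

For each sign and each $j$, put

$$c=4\gamma_j,\qquad u=\tfrac12V^{\pm j},\qquad v=\frac{V^{\pm j}f_{\pm,j}}{2\gamma_j}.$$

Both $u$ and $v$ are bounded by $\frac12$ on $[-1,1]$ and by $2^j$ on $|z|\le R'$. Their $i$-th Taylor coefficients are thus at most $2^j(R')^{-i}$ in absolute value. These bounds sum to at most $5L^22^j$. Let $k$ be the least power of two that is at least $25L^44^j$. Then $c^2k=O(L^8B^2)$.

Since $B\le4^L\|g\|+\delta$, we have $\log(B/\delta)=O(\ell)$. Discard the terms with $j>C\ell$, and truncate the remaining Taylor series at a sufficiently large degree $O(L^2\ell)$. This changes the sum by at most $\delta$ on $[-1,1]$ and keeps $\|u\|,\|v\|\le1$. ∎

### A.5 Proof of Theorem 4.4

Let $\boldsymbol Y=\operatorname{Re}\sum_jc_j\boldsymbol X_j$, using independent runs of Algorithm 1. By Lemmas 4.2 and 4.3, its mean is within $4\delta$ of $\boldsymbol\pi$ in every entry. Each entry has variance $\tilde O(B^2)$, and one sample costs $\tilde O(1)$ in expectation.

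Average $\tilde O(B^2/\delta^2)$ samples. Let $p_t$ be the probability that entry $t$ of the average is more than $\delta$ from its mean. By Chebyshev's inequality, we can ensure $p_t\le0.01$.

Moreover, $p_t$ is at most the probability that this entry is nonzero. If the mean has absolute value at most $\delta$, a zero entry is not a failure. Otherwise, the entry is nonzero with probability at least $0.99$. Hence $\sum_tp_t\le S$, where $S=\tilde O(B^2/\delta^2)$ bounds the expected support size.

The median of an odd number $J\ge3$ of independent averages fails at $t$ with probability at most $(4p_t)^{J/2}\le4p_t\,25^{1-J/2}$. Taking $J=O(\log(2+S))$ makes the sum over all $t$ at most $0.01$. ∎

### A.6 Proof of Lemma 5.1

For $j\ge0$, define a seminorm on real $C[-1,1]$ by

$$\mathcal K_j(f)=\inf\{\|f-p\|+4^{-j}|p|_1:\ p\text{ a real polynomial}\}.$$

It satisfies $\mathcal K_j(f)\le\|f\|$ and $\mathcal K_j(z^i)\le4^{-j}$. The Hahn–Banach and Riesz theorems therefore give a measure $\nu_j$ with

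$$\|\nu_j\|\le1,\qquad \sup_i|m_i(\nu_j)|\le4^{-j},\qquad \int q\,d\nu_j=\mathcal K_j(q).$$

Let $J\ge0$ be the largest integer with $3(J+1)2^J\delta<B$. We claim that $\mathcal K_j(q)\ge2^{J-j}\delta$ for some $0\le j\le J$.

Otherwise, there are polynomials $p_0,\dots,p_J$ with $\|q-p_j\|<2^{J-j}\delta$ and $|p_j|_1<2^{J+j}\delta$. Then $\sup_\Omega|p_0|\le2^J\delta$, and (5) gives $\sup_\Omega|p_j-p_{j-1}|\le3\cdot2^J\delta$. It follows that $\sup_\Omega|p_J|<B$. Since $\|q-p_J\|<\delta$, this contradicts the definition of $B$.

For such a $j$, put $\sigma=2^{j-J}$ and $\mu=2^{-j-J}$. Then $\sigma\mu=4^{-J}$, which is in the stated range by the choice of $J$.

Let $*$ denote multiplicative convolution, the image of a product measure under $(\lambda,\lambda')\mapsto\lambda\lambda'$. It multiplies moments and is submultiplicative in total variation. By Lemma A.1, the measure $\nu=\frac\sigma{12}\,\nu_j*\kappa$ has all the required properties. ∎

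### A.7 Proof of Lemma 5.2

**Step 1: a Gaussian chain.** The series $2\sin(\nu/2)$, with powers taken under $*$, defines a measure on $[-r,r]$. Its total variation is at most $2\sinh(\sigma/8)\le\sigma/2$, and its moments are $2\sin(m_i(\nu)/2)$.

Apply Carathéodory's theorem to the points $\pm(1,\lambda,\dots,\lambda^{2K})$ with $|\lambda|\le r$. This gives a measure $\nu'$ with $O(K)$ atoms in $[-r,r]$ such that

$$\sigma_0:=\|\nu'\|\le\sigma/2,\qquad m_i(\nu')=2\sin(m_i(\nu)/2)\quad(0\le i\le2K).$$

In particular, $|m_i(\nu')|\le\mu$ for $i\le2K$. Also $\sigma_0>0$, since $\int q\,d\nu>0$.

For each atom $\lambda$ of mass $e$, introduce two coordinates $(\lambda,+)$ and $(\lambda,-)$. Define a diagonal matrix $\Gamma$ and unit vectors $\alpha,\beta$ by

$$\Gamma_{\lambda,\pm}=\lambda,\qquad \alpha_{\lambda,\pm}=\sqrt{\tfrac12(|e|/\sigma_0\pm e)},\qquad \beta_{\lambda,\pm}=\pm\alpha_{\lambda,\pm}.$$

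A state is a triple $(X,\eta_1,\eta_2)$. One step replaces $X$ by $\Gamma X+\sqrt{I-\Gamma^2}\,\xi$, with $\xi$ standard Gaussian, and redraws the standard Gaussians $\eta_1,\eta_2$. This chain has dimension $d=O(K)$ and is reversible for the standard Gaussian law. Its labels are the signs of

$$Z_1=\langle\alpha,X\rangle+\eta_1,\qquad Z_2=\langle\beta,X\rangle+\eta_2.$$

Both variables have variance $2$. The covariance of $Z_1$ at time $0$ and $Z_2$ at time $i$ is $m_i(\nu')$. The arcsine formula for Gaussian signs gives, for $i\le L$,

$$\mathrm{cor}_i=\tfrac2\pi\arcsin\big(m_i(\nu')/2\big)=m_i(\nu)/\pi. \tag{7}$$

We next bound the advantage of an explorer with $Q\le1/(CK^4\sigma\mu)$ moves, even if it sees $(Z_1,Z_2)$. Flipping the first label is equivalent in law to replacing $\alpha$ by $-\alpha$.

**Step 2: truncating the memory.** Let $\xi_y$ be the independent Gaussian vector used to create node $y$. Put $S_y=I$ for a root and $S_y=\sqrt{I-\Gamma^2}$ otherwise. If $y_0=v,y_1,y_2,\dots$ are the ancestors of $v$, then

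$$X_v=\sum_i\Gamma^iS_{y_i}\xi_{y_i}. \tag{8}$$

Drop the terms with $i\ge K$ from every observation. Given all the $\xi_y$, this shifts each observed coordinate by at most $r^K\sum_y\|\xi_y\|_2$, whatever the explorer does.

Each observation contains fresh Gaussian noise of variance one. Coupling move by move, the transcript therefore changes by at most $r^KQ^2\sqrt d\le0.01$ in total variation.

**Step 3: independent sources of information.** Associate with node $y$ the vector

$$\vartheta_y=\Big(\big(\langle\pm\alpha,\Gamma^iS_y\xi_y\rangle\big)_{i<K},\ \big(\langle\beta,\Gamma^iS_y\xi_y\rangle\big)_{i<K}\Big)\in\mathbb R^{2K},$$

where the sign is the hypothesis. A *reading* of $y$ returns $\vartheta_y$ plus fresh noise with law $\mathcal N(0,I/K)$.

A truncated observation can be simulated from one reading of each of at most $K$ ancestors. One adds the appropriate coordinates, and adds private noise if needed to reach variance one. It thus suffices to consider $KQ$ adaptive readings of independent vectors $\vartheta_y$.

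The covariance of $\vartheta_y$ is $\Sigma\pm\Delta$, where

$$\Sigma=\begin{pmatrix}H&0\\0&H\end{pmatrix},\qquad \Delta=\begin{pmatrix}0&H'\\H'&0\end{pmatrix},$$

$$H_{ii'}=\frac1{\sigma_0}\int\lambda^{i+i'}s(\lambda)\,d|\nu'|,\qquad H'_{ii'}=\int\lambda^{i+i'}s(\lambda)\,d\nu'.$$

Here $s=1$ for roots and $s=1-\lambda^2$ otherwise. The entries of $H'$ are at most $2\mu$ in absolute value. Also $|2\int p_1p_2s\,d\nu'|\le\int(p_1^2+p_2^2)s\,d|\nu'|$ for real polynomials $p_1,p_2$. Hence

$$\|\Delta\|_2\le2K\mu,\qquad -\sigma_0\Sigma\preceq\Delta\preceq\sigma_0\Sigma. \tag{9}$$

**Step 4: the information bound.** Let $\mathbb P_\pm$ be the two laws of the transcript of readings. Let $\mathbb P_0$ be the law obtained by setting $\Delta=0$.

The mean $\bar Y$ of the first $j$ readings of a node is a sufficient statistic for those readings. Under $\mathbb P_0$, its covariance is $\Sigma_j=\Sigma+I/(jK)$. Put

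$$E_j=\Sigma_j^{-1/2}\Delta\Sigma_j^{-1/2},\qquad z=\Sigma_j^{-1/2}\bar Y.$$

By (9), $\|E_j\|_2\le\min\{\sigma_0,2jK^2\mu\}$. Thus $\|E_j\|_2\le\frac12$ and $\|E_j\|_2^2\le jK^2\sigma\mu$. The two likelihood ratios $R_j^\pm$ of these readings, relative to $\Delta=0$, satisfy

$$-\ln(R_j^+R_j^-)=\tfrac12\ln\det(I-E_j^2)+z^\top\big((I-E_j^2)^{-1}-I\big)z\le\tfrac43\,jK^2\sigma\mu\,\|z\|_2^2. \tag{10}$$

The explorer's decision rules are the same under all three laws. So the likelihood ratio of an adaptive transcript is the product of the ratios of its nodes, each evaluated at the realized number of readings. Since (10) holds pointwise, we can sum it over the nodes:

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_+)+\mathrm{KL}(\mathbb P_0\|\mathbb P_-)\le\tfrac43K^3Q\,\sigma\mu\;\mathrm E_0\max_{y,j}\|z_{y,j}\|_2^2.$$

To bound the maximum, draw in advance $KQ$ readings for each of $Q$ potential roots and $Q$ potential children. The maximum is then over at most $2KQ^2$ standard Gaussian vectors in $\mathbb R^{2K}$. Its expectation is $O(K+\log(KQ))=O(K)$.

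The sum of the divergences is therefore $O(K^4Q\sigma\mu)$. By the choice of $Q$ and Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $0.08$ in total variation. Together with Step 2, the two Gaussian transcripts are within $0.1$.

**Step 5: a finite chain.** Let $Q^*=L+1+1/(\sigma\mu)$. We construct a labeled chain whose transcripts, for up to $Q^*$ moves, are within $\varepsilon$ of the Gaussian ones.

Cut each of the $d$ axes into an even number $M_0$ of intervals of equal Gaussian mass. The states are the product cells. Let $\mathbf T(c,c')$ be the probability of moving into $c'$ from the stationary law conditioned on $c$. This matrix is symmetric, by reversibility and equality of the masses.

Choose a point in each cell, symmetrically under negation and off the hyperplanes $Z_1=0$ and $Z_2=0$. Give the cell the labels of this point. Both labels are then balanced.

Except with probability $\varepsilon/4$, all the independent Gaussian coordinates used in $Q^*$ moves are at most $R_0=C\sqrt{\log(dQ^*/\varepsilon)}$ in absolute value. By (8), every state then lies in $[-R_1,R_1]^d$, where $R_1=R_0/(1-r)$.

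Put $\gamma=\varepsilon/(CLQ^*)$. With $\log M_0=O(R_1^2+\log(d/\gamma))$, we can ensure that every cell meeting this box has diameter at most $\gamma$. The transition laws from two points of such a cell differ by at most $\gamma/\sqrt{1-r^2}$ in total variation. So each move can be coupled to enter the same cell in both chains, except with probability $O(L\gamma)$.

A state in the box has the labels of its cell unless $|Z_1|$ or $|Z_2|$ is at most $\sqrt2\gamma$. Because of the fresh noise, this event has probability $O(\gamma)$ per move. These two kinds of failure have total probability at most $\varepsilon/2$.

Finally, round the off-diagonal entries of $\mathbf T$ down to multiples of $1/N$, where $N=\lceil4Q^*M_0^d/\varepsilon\rceil$, and put the remainder on the diagonal. This preserves symmetry and costs at most $\varepsilon/4$ more.

Property 2 now follows from Step 4, and property 3 follows from the sizes of $M_0$ and $N$. Property 1 follows from (7), because a path of length at most $L$ is an exploration with at most $Q^*$ moves. ∎

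### A.8 Proof of Lemma 5.3

The hubs have equal degrees, so (3) gives

$$\boldsymbol\pi(t_+)=\tfrac1{\sqrt2}\big(g(\mathbf P)(s_+,t_+)-g(\mathbf P)(s_-,t_+)\big)=:\Phi(\theta).$$

Group bulk nodes by class, and connectors by class and side. The walk projects to a chain whose transition probabilities are affine in $\theta$. Hence $\Phi$ is a polynomial of degree at most $L$.

Every step from the bulk to a connector contributes a factor $\theta$, and reaching $t_+$ requires such a step. A walk that contributes to $\Phi'(0)$ therefore does the following:

1. It makes some round trips between its source hub and the adjacent connectors.
2. It enters the bulk and takes $i$ steps there.
3. It moves to $t_+$ through a connector.
4. It makes some round trips at $t_+$.

A round trip has length two and probability $\frac12$. Since the labels are balanced,

$$\Pr[\chi_2(X_i)=1\mid\chi_1(X_0)=1]-\Pr[\chi_2(X_i)=1\mid\chi_1(X_0)=-1]=\mathrm{cor}_i.$$

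Marking length by a variable $y$, we obtain

$$\frac{d}{d\theta}\Big|_{\theta=0}\sum_jy^j\big(\mathbf P^j(s_+,t_+)-\mathbf P^j(s_-,t_+)\big)=\frac18\sum_i\mathrm{cor}_i\,\frac{y^{4+i}}{(1-y^2/2)^2}.$$

Now expand $z^j/(z^2-\frac12)^2=z^{j-4}(1-z^{-2}/2)^{-2}$ at infinity. The coefficient of $z^i$ in its polynomial part equals the coefficient of $y^j$ in $y^{4+i}/(1-y^2/2)^2$. Therefore

$$\Phi'(0)=\frac1{8\sqrt2}\sum_iq_i\,\mathrm{cor}_i.$$

The same expansion shows that $|q|_1\le4|g|_1$.

Let $A=\max_{[0,1]}|\Phi|$. Markov's inequality gives $|\Phi'|\le2L^2A$ on $[0,1]$. Some permitted $\theta$ is within $1/(4L^2)$ of a maximizer. At that $\theta$,

$$|\Phi(\theta)|\ge\frac A2\ge\frac{|\Phi'(0)|}{4L^2}.$$

Since $32\sqrt2<46$, the lemma follows. ∎

### A.9 Proof of Theorem 5.4

Write $\Lambda=\Lambda_\delta(g)$. We may assume $\Lambda>0$, which implies $\|g\|>\delta$.

**The output size.** By Bernstein's inequality, some eigenvalue $\lambda=\cos\frac{2\pi j}{8L}$ of the $8L$-cycle has $|g(\lambda)|\ge\|g\|/2$. Take $\lceil\|g\|^2/\delta^2\rceil$ disjoint such cycles, and let $\boldsymbol x(v)$ be proportional to $\cos\frac{2\pi jv}{8L}$ on each of them.

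Node $0$ of every cycle has $|\boldsymbol\pi(v)|\ge\delta/(8\sqrt L)$, so it must be listed with probability at least $0.99$. The expected cost is therefore at least

$$0.99\,\|g\|^2/\delta^2\ge0.99. \tag{11}$$

Write $g=(z^2-\frac12)^2q+p$ with $\deg p\le3$. The polynomial $p$ interpolates $g$ and $g'$ at $\pm1/\sqrt2$, so $|p|_1\le CL\|g\|$. If $|p|_1\ge\Lambda/2$, then (11) proves the theorem.

Otherwise, note that $|z^2-\frac12|^2$ is at most $\frac14$ on $[-1,1]$ and at most $\frac94$ on $\Omega$. Hence $\Lambda\le\frac94\Lambda_\delta(q)+|p|_1$, which gives $\Lambda_\delta(q)\ge\Lambda/5$. By (11), we may also assume $\Lambda_\delta(q)>3\delta$.

**The instance.** Apply Lemmas 5.1 and 5.2 to $q$, with $\varepsilon=\min\{0.01,\ \delta/(200|q|_1)\}$. Since $|q|_1\le4^{L+1}\|g\|$, both $K$ and $\log\frac1\varepsilon$ are $\ell^{O(1)}$. The permitted number of moves is $Q=\tilde\Omega(\Lambda^2/\delta^2)$. By (11), we may assume that $Q$ exceeds any fixed constant. Moreover,

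$$\sum_iq_i\,\mathrm{cor}_i\ge\frac\delta{12\pi}-\frac\delta{100}\ge\frac\delta{100}.$$

Replace $N$ by a multiple so that $N\ge CQ^2$, and build $G_\pm$ with the $\theta$ of Lemma 5.3. These graphs have $\log n=\ell^{O(1)}$. Their values of $\boldsymbol\pi(t_+)$ are opposite, and exceed $\delta/(5000L^2)$ in absolute value.

Assign the identifiers of the non-hub nodes uniformly at random. Break ties in each degree-sorted adjacency list uniformly and independently.

**Simulating the queries.** The signal is the same in both graphs, and the degree of a node depends only on whether it is a hub, a connector or a bulk node. Whenever the algorithm meets a bulk node or one of its connectors, we reveal that bulk node, its labels and all its connectors.

A query can then reveal a new bulk node in only three ways.

- An unread bulk entry in the list of a known bulk node corresponds to creating a child.
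- A uniform node, or an identifier not seen before, corresponds to creating a root. This uses that all bulk nodes own equally many connectors.
- An unread entry in a hub's list corresponds to a root conditioned on one label. The explorer creates roots until that label appears, which takes two moves in expectation.

This correspondence fails only through sampling without replacement, meeting a known node again, or drawing a hub as a uniform node. Every bulk node has $N_1\ge N$ bulk neighbors, and every class has at least $N$ nodes. So these effects total $O(Q^2/N)\le0.01$ over $Q$ queries. Apart from coincidences, the random identifiers carry no information.

Suppose that the expected cost is at most $Q/20000$ on every such input. Stop the algorithm after $Q/200$ queries, and stop the simulation after $Q$ moves. By Markov's inequality, each cutoff occurs with probability at most $0.01$.

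The explorer then identifies the hypothesis with probability at least $0.96$ under each of the two labelings. This contradicts property 2 of Lemma 5.2. ∎

### A.10 Proof of Corollary 6.1

By Jackson's theorem [2], $g$ is within $\delta^2$ of a polynomial of degree $\delta^{-o(1)}$. Changing a filter by $\delta^2$ in uniform norm changes every entry of $\boldsymbol\pi$ by at most $\delta^2$. Theorems 4.4 and 5.4 therefore show that the limit superior in the corollary equals $2(1+e)$, where

$$e=\limsup_{\delta\to0}\frac{\log\Lambda_\delta(g)}{\log(1/\delta)}\ge0.$$

**Upper bound.** Let $0<\varphi<\min\{\varphi(g),\pi/4\}$, and apply Achieser's theorem to $F(\zeta)=g(\tanh(\zeta/2))$. The difference $F_{j+1}-F_j$ has type at most $j+1$ and is $O(e^{-\varphi j})$ on $\mathbb R$. It is therefore $O(e^{(\pi/4-\varphi)j})$ on $|\operatorname{Im}\zeta|<\pi/4$.

Summing up to $j=\varphi^{-1}\ln(1/\delta)+O(1)$ gives $\Lambda_\delta(g)=O(\delta^{1-\pi/(4\varphi)})$. Hence $1+e\le\max\{1,\pi/(4\varphi(g))\}$.

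**Lower bound.** Suppose $e<e'<\infty$. Choose $h_j$ within $2^{-j}$ of $g$ on $(-1,1)$, with $\sup_\Omega|h_j|=O(2^{je'})$. By the three-lines theorem,

$$\sup_{\Omega_\varphi}|h_{j+1}-h_j|=O\big(2^{-j(1-4\varphi(1+e')/\pi)}\big).$$

So the $h_j$ converge to a bounded holomorphic extension of $g$ on $\Omega_\varphi$ whenever $\varphi<\pi/(4(1+e'))$. Hence $1+e\ge\pi/(4\varphi(g))$. ∎

The last argument, with the disc in place of $\Omega$, shows that $W_\delta(g)^2/\delta^2$ has exponent at least $\pi/\varphi(g)$, as stated in Table 1.

### A.11 Proof of Corollary 6.2

Let $G(t)=\int_0^t\operatorname{sech}$, so that $G(t)=\arcsin\tanh t$ for real $t$. Then

$$F(\zeta):=T_L(\tanh(\zeta/2))=\cos\big(L\pi/2-L\,G(\zeta/2)\big).$$

**Upper bound.** Fix a small $\varphi>0$. Since $|\operatorname{sech}t|\le1/\cos(\operatorname{Im}t)$ for $|\operatorname{Im}t|<\pi/2$, we have $|F|\le\exp\frac{L\varphi}{2\cos\varphi}$ on $|\operatorname{Im}\zeta|<\varphi$.

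Apply Achieser's theorem with

$$\tau=\frac L{2\cos\varphi}+\frac1\varphi\ln\frac{15}\delta.$$

Together with the growth bound, it gives $\Lambda_{\delta/5}(T_L)\le2e^{\pi\tau/4}$. Since $\ln(1/\delta)=o(L)$ and $\varphi$ is arbitrarily small, Theorem 4.4 gives cost at most $e^{(\pi/4+o(1))L}$.

**Lower bound.** Let $S$ be a centered Gaussian with standard deviation $L^{-2/5}$, and put $I(f)=\mathrm E[f(S)e^{iLS/2}]$. We have

$$F(S)=\cos(L\pi/2-LS/2)+O(L|S|^3),$$

so $|I(F)|=\frac12+o(1)$.

Let $h$ be bounded and holomorphic on $\Omega$, and within $\frac14$ of $T_L$ on $(-1,1)$. Then $f(\zeta)=h(\tanh(\zeta/2))$ satisfies $|I(f)|\ge\frac14-o(1)$. Shifting the line of integration towards $\operatorname{Im}\zeta=\pi/4$ gives

$$|I(f)|\le\sup_\Omega|h|\cdot\exp\big(-\pi L/8+O(L^{4/5})\big).$$

Therefore $\Lambda_{1/4}(T_L)\ge e^{\pi L/8-o(L)}$, and Theorem 5.4 completes the proof. The corresponding entry for $W_\delta$ in Table 1 follows from (2). ∎
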